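**Article**

Claude

*Autonomous unpublished manuscript*

# The Number of Smooth Parameters Needed to Cover an End-Point Set

**Abstract:** A sufficiency theorem for optimal control problems of Bolza admits any end-point sets $\mathcal B_0,\mathcal B_1\subset\mathbf R^n$ whose product lies in a $C^2$ image of $\mathbf R^n$. We ask which sets these are. Every set $E\subset\mathbf R^N$ is assigned a number $\kappa_2(E)$, the cost of sweeping it out by families of surfaces. We prove that $E$ lies in a $C^2$ image of $\mathbf R^p$ if $\kappa_2(E)<p$, and only if $\kappa_2(E)\le p$. For self-similar sets, with arbitrary rotations and overlaps, and for their finite products, the same holds in every class $C^k$. The threshold is then $\min_V\{\dim V+k\,\overline{\dim}\,\pi_VE\}$, where $\pi_V$ projects along the subspace $V$, and it is additive under products. At the threshold both outcomes occur, and that case is settled only in part. Finally, we show that a covering need not carry strong minima back to the original problem. For self-similar end-point sets, a locally open covering that satisfies the second-order hypotheses needs as many parameters as the affine hull has dimensions.

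**Keywords:** problems of Bolza; free end-points; singular parametrizations; Morse–Sard theorem; self-similar sets; projections

**MSC:** 49K15; 28A80; 58K05

## 1. Introduction

In [1], Sánchez Licea considered the problem $(\bar P)$ of minimizing

$$
\ell(x(t_0),x(t_1))+\int_{t_0}^{t_1}\mathcal L(t,x(t),u(t))\,dt
$$

subject to nonlinear dynamics, isoperimetric and mixed constraints, and the conditions $x(t_i)\in\mathcal B_i\subset\mathbf R^n$ $(i=0,1)$. No regularity is required of the sets $\mathcal B_i$. What is required, there and in [2], is a $C^2$ map $\Psi:\mathbf R^n\to\mathbf R^n\times\mathbf R^n$ with

$$
\mathcal B_0\times\mathcal B_1\subset\Psi(\mathbf R^n).\tag{1}
$$

The end-points then become functions of a parameter $b$, and the sufficient conditions are checked in terms of $b$. In both examples of [1] the map $\Psi$ is linear, and the question of which sets satisfy (1) is not raised.

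This paper studies that question, for any number $p$ of parameters. Since $\Psi$ may be singular, it can cover sets that lie in no countable union of $p$-dimensional submanifolds. A $C^k$ map has two ways of spending its parameters. It can move along a direction and cover it entirely, at the price of one parameter. It can also become stationary and visit a fractal set, at the price of $k$ parameters for each unit of dimension.

We prove that, apart from the case of equality, combining these two methods is optimal. This holds for all sets when $k=2$, and for products of self-similar sets when $k$ is arbitrary. For example, two nontrivial self-similar sets with the open set condition and dense rotations satisfy (1) exactly when their dimensions add up to less than $n/2$. Without rotations the answer is not determined by dimension, or even by bi-Lipschitz type.

The closest earlier results are the following. In [3, 3.4.3], the image of the points where a $C^k$ map on $\mathbf R^p$ has rank at most $r<p$ is shown to be $\mathcal H^{r+(p-r)/k}$-null; in [4], entropy versions are obtained; in [5,6], converse questions are treated for real-valued functions, whose critical points have rank zero; in [7], compact sets of upper box dimension less than $p$ are covered by Lipschitz images of a $p$-cube; in [8], a $C^\infty$ curve is made to map an unbounded perfect set onto its square; and in [9], self-similar sets with the open set condition are shown to meet $C^1$ submanifolds in null sets unless they lie in a plane of the same dimension. For a whole image $\Psi(\mathbf R^p)$, the estimates of [3,4] bound the dimension only by $p$. To our knowledge, neither a converse valid for all ranks nor the projection formula (2) below was known.

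Several tools are borrowed. The construction of coverings combines [7] with Whitney's theorem [10], and we claim no novelty for its rank zero case. Lemma 3 adapts Falconer's implicit method [11] and the trees with separated projections of [12,13]. Lemma 4 follows Yomdin's semialgebraic method [4,14]. The splitting of subspaces in Lemma 6 is familiar from the theory of Brascamp–Lieb inequalities [15].

Section 2 states the two covering theorems. Section 3 returns to $(\bar P)$, gives three examples, and shows what a covering must satisfy to be of use there. Section 4 states four auxiliary lemmas, Section 5 proves the theorems, and Section 6 proves the lemmas.

## 2. A Covering Problem and the Main Results

Let $p,k,N$ be positive integers and let $E\subset\mathbf R^N$ be nonempty. Balls $B(e,\rho)$ are closed, $\overline{\dim}$ is upper box dimension, and $\operatorname{aff}E$ is the affine hull. We use the following definitions.

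- $E$ is *$(p,k)$-coverable* if $E\subset\Psi(\mathbf R^p)$ for some $C^k$ map $\Psi:\mathbf R^p\to\mathbf R^N$.

- An *$r$-family* is a nonempty compact subset $\mathcal F$ of $C^k([0,1]^r;\mathbf R^N)$. For $r=0$ it is a compact subset of $\mathbf R^N$. Its *trace* is $\bigcup_{h\in\mathcal F}h([0,1]^r)$. Its *weight* is $r+k\,\overline{\dim}\,\mathcal F$, where the dimension is computed in the supremum norm.

- $\kappa_k(E)$ is the infimum of the numbers $s$ such that $E$ is covered by the traces of countably many families of weight at most $s$. Different families may have different $r$. Clearly $\kappa_k(E)\le N$.

- For a linear subspace $V$, $\pi_V$ is the orthogonal projection with kernel $V$. For bounded $E$ and $0\le r\le N$, set
$$
\tau_r(E):=\inf\{\overline{\dim}\,\pi_VE\mid \dim V=r\}.
$$

- A compact set $E$ is *self-reproducing* if there is $\Lambda\ge1$ with the following property. For all $e\in E$ and $0<\rho\le1$, some affine map takes $E$ into $E\cap B(e,\rho)$ and has a linear part $L$ with
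$$
\Lambda^{-1}\rho|v|\le|Lv|\le\Lambda\rho|v|\qquad(v\in\mathbf R^N).
$$

Every self-similar set is self-reproducing, with no separation condition: use a cylinder containing $e$ with ratio comparable to $\rho$. A product of self-reproducing sets is again self-reproducing: use block diagonal maps.

The first theorem applies to arbitrary sets, in the class $C^2$ used in [1].

**Theorem 1.** *Let $E\subset\mathbf R^N$ and $E'\subset\mathbf R^{N'}$ be nonempty.*

*(i) If $\kappa_k(E)<p$, then $E$ is $(p,k)$-coverable.*

*(ii) If $E$ is $(p,2)$-coverable, then $\kappa_2(E)\le p$.*

*(iii) $\kappa_k(E\times E')\le\kappa_k(E)+\kappa_k(E')$.*

The second theorem says that, for self-reproducing sets, curved surfaces give no advantage over parallel planes.

**Theorem 2.** *Let $E$ and $E'$ be self-reproducing and let $k\ge1$.*

*(i) With the minimum taken over all linear subspaces,*
$$
\kappa_k(E)=\min_V\{\dim V+k\,\overline{\dim}\,\pi_VE\}.\tag{2}
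$$

*(ii) If $E$ is $(p,k)$-coverable, then $\kappa_k(E)\le p$.*

*(iii) $\kappa_k(E\times E')=\kappa_k(E)+\kappa_k(E')$.*

*(iv) If $\kappa_k(E)=p$, the only minimizer in (2) is $V=\{0\}$, and $\mathcal H^{p/k}(E)>0$, then $E$ is not $(p,k)$-coverable.*

Thus, if $k=2$ or $E$ is self-reproducing, the least number of parameters is $\lfloor\kappa_k(E)\rfloor+1$ whenever $\kappa_k(E)$ is not an integer. When $\kappa_k(E)=p$ both outcomes occur, as the cube $[0,1]^p$ and Example 1 show. We do not decide this case in general, and we do not claim Theorem 1(ii) for $k\ge3$.

## 3. End-Point Sets in the Problem of Bolza

Taking $p=n$ and $k=2$ in Theorems 1 and 2 gives the following.

**Corollary 1.** *Let $\mathcal B_0,\mathcal B_1\subset\mathbf R^n$ be nonempty and set $\kappa:=\kappa_2(\mathcal B_0\times\mathcal B_1)$. A $C^2$ map satisfying (1) exists if $\kappa<n$, and does not exist if $\kappa>n$. One always has $\kappa\le\kappa_2(\mathcal B_0)+\kappa_2(\mathcal B_1)$. If both sets are self-reproducing, then*
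$$
\kappa=\sum_{i=0}^1\ \min_{V\subset\mathbf R^n}\{\dim V+2\,\overline{\dim}\,\pi_V\mathcal B_i\}.
$$

**Example 1.** Let $\mathcal B_0,\mathcal B_1$ be self-similar sets with the open set condition and dimensions $s_0,s_1>0$. Suppose that, for each set, the closed group generated by the orthogonal parts of its similarities contains $SO(n)$. This is no restriction when $n=1$. We claim that

$$
\text{(1) holds for some }C^2\text{ map }\Psi\quad\Longleftrightarrow\quad s_0+s_1<n/2 .
$$

For such sets, every projection of rank $n-r$ has Hausdorff dimension $\min\{s_i,n-r\}$; see [13] and [16, Theorem 1.6]. Hence $\tau_r(\mathcal B_i)=\min\{s_i,n-r\}$ and $\kappa_2(\mathcal B_i)=\min\{2s_i,n\}$. Corollary 1 decides every case except $s_0+s_1=n/2$.

In that case $V=\{0\}$ is the only minimizer for each factor, and so for the product by Lemma 6 below. The open set condition gives $\mathcal H^{s_i}(\mathcal B_i)>0$, whence $\mathcal H^{n/2}(\mathcal B_0\times\mathcal B_1)>0$. Theorem 2(iv) now excludes (1).

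**Example 2.** A self-similar subset of $\mathbf R$ of dimension $s$ has $\kappa_2=\min\{1,2s\}$. Let $A_j\subset\mathbf R$ be generated by $2^j$ homotheties of ratio $2^{-8}$ with disjoint images, so that $\dim A_j=j/8$.

The planar sets $A_5\times A_1$ and $A_3\times A_3$ are each generated by $64$ homotheties of ratio $2^{-8}$ with disjoint images. They are therefore bi-Lipschitz equivalent. Nevertheless,
$$
\kappa_2(A_5\times A_1)=\tfrac54,\qquad\kappa_2(A_3\times A_3)=\tfrac32 .
$$
Take $n=2$, and let $\mathcal B_1$ be a self-similar set of dimension $1/3$ contained in a line, so that $\kappa_2(\mathcal B_1)=2/3$. Then (1) can be achieved for $\mathcal B_0=A_5\times A_1$, but not for $\mathcal B_0=A_3\times A_3$.

We next ask when a covering can be used to prove optimality. The following example shows that Corollary 1 of [1] needs an additional hypothesis.

**Example 3.** Minimize $x(1)+\int_0^1u^2\,dt$ subject to $\dot x=u$, with $\mathcal B_0=\{0\}$ and $\mathcal B_1=\mathbf R$. The map $\Psi(b)=(0,b^2+b^3)$ satisfies (1).

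Take the null process, $b_0=0$ and the null adjoint arc. The first-order conditions and Hypotheses (i)–(iii) of [1, Corollary 1] hold. The second variation is $2\beta^2+2\int_0^1v^2dt$, which gives (iv). The excess function is $u^2\ge(1+u^2)^{1/2}-1$, which gives (v). Yet $x(t)=-\epsilon t$ has cost $\epsilon^2-\epsilon<0$ for $0<\epsilon<1$, so the null process is not a strong minimum.

Say that $\Psi$ is *open onto $E$ at $b_0$* if $e_0:=\Psi(b_0)\in E$ and the image of every neighborhood of $b_0$ contains a neighborhood of $e_0$ in $E$. The role of this property in transferring local minima is known [17, Theorem 2.3]. If it holds for $E=\mathcal B_0\times\mathcal B_1$, every admissible arc close to the candidate has a parameter close to $b_0$. Corollary 1 of [1] then does follow from Theorem 1 of [1].

The hypotheses of that theorem restrict $\Psi$ further. Let $\ell_0$ be the end-point part of the Lagrangian, let $\psi$ be the adjoint arc, and write $\zeta:=(-\psi(t_0),\psi(t_1))$ as a row vector. Write $\Psi''(b_0;\beta)$ for the second derivative in the direction $\beta$. Hypothesis (i) reads $(\ell_0'(e_0)+\zeta)\Psi'(b_0)=0$, and (ii) reads $\zeta\Psi''(b_0;\beta)\ge0$.

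If $0\ne\beta\in\ker\Psi'(b_0)$, the variation that moves only the parameter, in the direction $\beta$, is critical. Hypothesis (iv) then gives $\ell_0'(e_0)\Psi''(b_0;\beta)>0$. Hence the linear form $\xi:=\ell_0'(e_0)+\zeta$ satisfies

$$
\xi\Psi'(b_0)=0,\qquad \xi\Psi''(b_0;\beta)>0\quad(0\neq\beta\in\ker\Psi'(b_0)).\tag{3}
$$

**Theorem 3.** *Let $E\subset\mathbf R^N$ be self-reproducing. Suppose that a $C^2$ map $\Psi:\mathbf R^p\to\mathbf R^N$ is open onto $E$ at $b_0$ and satisfies (3) for some linear form $\xi$. Then $p\ge\dim\operatorname{aff}E$.*

For self-similar end-point sets, the corrected corollary of [1] can therefore apply only when an affine map already satisfies (1). The sets of Example 1 with $s_0+s_1<n/2$ can be covered with $n$ parameters, but an open covering satisfying (3) needs $2n$.

## 4. Auxiliary Results

Fix $p$ and $k$. For $0\le r\le\min\{p,N\}$, put $q:=p-r$. A *piece of rank $r$* is a subset of $\mathbf R^N$ which, after a rigid motion, has the form
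$$
\{(x,g(x,y))\mid(x,y)\in Z\}.
$$
Here $g:\mathbf R^r\times\mathbf R^q\to\mathbf R^{N-r}$ is $C^k$ with compact support, $Z\subset[0,1]^r\times[0,1]^q$ is compact, and $g_y=0$ on $Z$.

**Lemma 1.** *The image of a $C^k$ map $\mathbf R^p\to\mathbf R^N$ is a countable union of pieces.*

The graphs of the functions $g(\cdot,y)$ cover a piece, but they may form a family of dimension $q$. The next lemma nearly halves this number.

**Lemma 2.** *Let $k=2$ and $1/2\le\theta<1$. Every piece of rank $r$ lies in the trace of an $r$-family of dimension at most $q/(1+\theta)$.*

Let $\mathcal N_V(S,\epsilon)$ be the largest number of points of $S$ whose images under $\pi_V$ are pairwise more than $\epsilon$ apart.

**Lemma 3.** *Let $E$ be self-reproducing.*

*(a) The infimum defining $\tau_r(E)$ is attained.*

*(b) For every real $\sigma<\tau_r(E)$ there is $c>0$ such that*
$$
\mathcal N_V(E\cap B(e,\rho),\epsilon\rho)\ge c\,\epsilon^{-\sigma}
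$$
*whenever $\dim V=r$, $e\in E$ and $\rho,\epsilon\in(0,1]$.*

*(c) If $r<\dim\operatorname{aff}E$, then $\tau_r(E)>0$.*

**Lemma 4.** *There is $M\ge1$, depending only on $p,k,N$, with the following property. Let $g,Z$ define a piece. Let $D_1\subset\mathbf R^r$ and $D_2\subset\mathbf R^q$ be closed cubes such that $|g_x-A|\le\eta$ and $|g_y|\le\eta$ on $D_1\times D_2$, where $A$ is a linear map with graph $V$. For a closed cube $Q\subset D_2$ of side $t\le1$, set*
$$
S_Q:=\{(x,g(x,y))\mid(x,y)\in Z\cap(D_1\times Q)\}.
$$
*Then, for every ball $B$ of radius $\rho$, the set $\pi_V(S_Q\cap B)$ is a union of at most $M$ sets of diameter at most $M\eta\rho+Ct^k$. The constant $C$ does not depend on $Q$ or $B$.*

## 5. Proof of Theorems 1–3

**Proof of Theorem 1.** (i) Let $\mathcal F$ be an $r$-family of weight less than $p$. Put $q=p-r\ge1$ and choose $\alpha>k$ with $\alpha\,\overline{\dim}\,\mathcal F<q$.

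By [7, Theorem 4.3], if $X,Y$ are compact metric spaces with $\dim_HX>\alpha\,\overline{\dim}\,Y$, then $Y$ is an $\alpha$-Hölder image of a compact subset of $X$. So there are a compact $K\subset[0,1]^q$ and a surjection $y\mapsto h_y$ of $K$ onto $\mathcal F$ with $\|h_y-h_{y'}\|_\infty\le C|y-y'|^\alpha$. We claim that, uniformly as $|y-y'|\to0$,

$$
\|h_y-h_{y'}\|_{C^i}=o(|y-y'|^{k-i})\qquad(0\le i\le k).\tag{4}
$$

For $i<k$ this follows from $\alpha>k$ and the interpolation inequality $\|h\|_{C^i}\le C\|h\|_\infty^{1-i/k}\|h\|_{C^k}^{i/k}$. For $i=k$ it holds because the two norms are uniformly equivalent on the compact set $\mathcal F$.

Define a $k$-jet on $[0,1]^r\times K$ as follows. The derivative $\partial_x^a$ at $(x,y)$ is $\partial^ah_y(x)$, and every derivative involving $y$ is zero. Whitney's remainders for the latter derivatives vanish. The remainder for $\partial_x^a$, between $(x,y)$ and $(x',y')$, is $\partial^a(h_{y'}-h_y)(x')$ plus the Taylor remainder of $\partial^ah_y$. By (4) and the equicontinuity of the $k$th derivatives in $\mathcal F$, it is uniformly $o(|(x-x',y-y')|^{k-|a|})$.

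Whitney's extension theorem [10] and a cutoff now give a $C^k$ map, supported in $[-1,2]^p$, whose image contains the trace of $\mathcal F$. For countably many families, translate the corresponding maps so that their supports are disjoint and locally finite, and add them.

(ii) Lemmas 1 and 2 give $\kappa_2(E)\le2p/(1+\theta)$. Let $\theta\to1$.

(iii) Given an $r$-family $\mathcal F$ and an $r'$-family $\mathcal F'$, the maps $(x,x')\mapsto(h(x),h'(x'))$ form an $(r+r')$-family. Its trace is the product of the traces, and its weight is at most the sum of the weights. ∎

The proof of Theorem 2 rests on two further lemmas.

**Lemma 5.** *If $E$ is self-reproducing and a piece of rank $r$ contains a nonempty relatively open subset of $E$, then $r+k\tau_r(E)\le p$.*

**Proof.** We may assume that $\tau_r(E)>0$ and that the rigid motion is the identity. Fix $0<\sigma<\tau_r(E)$. Apply Lemma 3(b) with an exponent between $\sigma$ and $\tau_r(E)$. We obtain $\delta\in(0,1/8]$ and an integer $m\ge M\delta^{-\sigma}$ such that

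$$
\mathcal N_V(E\cap B(e,\rho/2),4\delta\rho)\ge m\qquad(\dim V=r,\ e\in E,\ 0<\rho\le1).\tag{5}
$$

Put $\eta:=\delta/M$. Since $g_y=0$ on $Z$, finitely many products $D_1\times D_2$ as in Lemma 4 cover $Z$, each with its own $A$. The images of the sets $Z\cap(D_1\times D_2)$ are compact. Hence one of them contains $E\cap B(e_0,\rho_0)$ for some $e_0\in E$ and $0<\rho_0\le1$. Fix that product and its subspace $V$.

Set $\rho_j:=\delta^j\rho_0$. By (5), each ball of radius $\rho_j$ centered in $E$ contains $m$ balls of radius $\rho_{j+1}$, also centered in $E$, whose projections are more than $2\rho_{j+1}$ apart. Call these its children. Starting from $B(e_0,\rho_0)$, we obtain $m^J$ balls of generation $J$.

Divide $D_2$ into at most $C'\rho_J^{-q/k}$ equal cubes $Q$ of side $t\le1$ with $Ct^k\le\rho_J$. Here $C'$ does not depend on $J$. For $j<J$,
$$
M\eta\rho_j+Ct^k\le2\rho_{j+1}.
$$
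By Lemma 4, each $S_Q$ therefore meets at most $M$ children of any ball of generation $j$. So it meets at most $M^J$ balls of generation $J$. The center of each such ball lies in some $S_Q$, and hence
$$
C'(\delta^J\rho_0)^{-q/k}\ge(m/M)^J\ge\delta^{-\sigma J}.
$$
Letting $J\to\infty$ gives $k\sigma\le q$. Now let $\sigma\to\tau_r(E)$. ∎

**Lemma 6.** *If $E$ and $E'$ are self-reproducing, then*
$$
\tau_r(E\times E')=\min_{r_0+r_1=r}\{\tau_{r_0}(E)+\tau_{r_1}(E')\}.
$$

**Proof.** Product subspaces give the inequality $\le$. Conversely, let $V\subset\mathbf R^N\times\mathbf R^{N'}$ have dimension $r$. Let $V_0:=\{v\mid(v,0)\in V\}$, and let $V_1$ be the image of $V$ in $\mathbf R^{N'}$. Their dimensions $r_0,r_1$ add up to $r$. For some $c\in(0,1]$,
$$
|\pi_V(v,v')|\ge|\pi_{V_1}v'|,\qquad|\pi_V(v,0)|\ge c\,|\pi_{V_0}v|.
$$
The second inequality holds because both sides are seminorms with kernel $V_0$. Taking products of separated sets, we find
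$$
\mathcal N_V(E\times E',c\epsilon)\ge\mathcal N_{V_0}(E,\epsilon)\,\mathcal N_{V_1}(E',\epsilon).
$$
Lemma 3(b) bounds both factors from below at every scale. Thus $\overline{\dim}\,\pi_V(E\times E')\ge\tau_{r_0}(E)+\tau_{r_1}(E')$. ∎

**Proof of Theorem 2.** Put $\lambda(E):=\min_r\{r+k\tau_r(E)\}$. By Lemma 3(a), this is the right-hand side of (2). By Lemma 6, $\lambda$ is additive under products.

Given $V$ of dimension $r$, let $\phi$ map $[0,1]^r$ affinely onto a cube of $V$ that contains the orthogonal projection of $E$ onto $V$. The family $\{\phi+w\mid w\in\pi_VE\}$ is isometric to $\pi_VE$, and its trace contains $E$. Hence $\kappa_k(E)\le\lambda(E)$.

Suppose that $E$ is $(p,k)$-coverable. By Lemma 1 and Baire's theorem, some piece contains a nonempty relatively open subset of $E$. Lemma 5 then gives

$$
\lambda(E)\le p.\tag{6}
$$

By Theorem 1(i) and (iii), the power $E^j$ is $(\lfloor j\kappa_k(E)\rfloor+1,k)$-coverable. Applying (6) to it, we get
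$$
j\lambda(E)=\lambda(E^j)\le j\kappa_k(E)+1 .
$$
Letting $j\to\infty$ proves (i). Statements (ii) and (iii) now follow from (6) and the additivity of $\lambda$.

For (iv), suppose that $E$ is $(p,k)$-coverable. By Lemma 5, the piece given by Baire's theorem must have rank zero. It is thus of the form $g(Z)$ with $Dg=0$ on $Z$, and is $\mathcal H^{p/k}$-null by [3, 3.4.3]. But it contains an invertible affine image of $E$, which has positive $\mathcal H^{p/k}$ measure. This is a contradiction. ∎

**Proof of Theorem 3.** Assume that $b_0=0$ and $e_0=0$. Write $b=b'+b''$, with $b''\in\ker\Psi'(0)$ and $b'$ orthogonal to that kernel. Set
$$
P(b):=\Psi'(0)b'+\tfrac12\Psi''(0;b''),\qquad\nu(b):=|b'|+|b''|^2 .
$$
Taylor's formula gives $\Psi(b)=P(b)+o(\nu(b))$. Both $P$ and $\nu$ are multiplied by $\rho$ under the dilation $b\mapsto\rho b'+\sqrt\rho\,b''$. By (3), $P$ vanishes only at $0$. Hence $|\Psi(b)|\ge c\,\nu(b)$ near $0$, for some $c>0$.

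Let $\rho_j\to0$, and let $T_j$ be affine maps of $E$ into $E\cap B(0,\rho_j)$ as in the definition of a self-reproducing set. Along a subsequence, $T_j/\rho_j$ converges to an invertible affine map $T$.

Fix $e\in E$. By openness, for large $j$ we have $T_je=\Psi(b_j)$ with $b_j\to0$. Then $\nu(b_j)=O(\rho_j)$, so the points $b_j'/\rho_j+b_j''/\sqrt{\rho_j}$ are bounded. Any cluster point $b$ of them satisfies $P(b)=Te$.

Thus $E\subset T^{-1}P(\mathbf R^p)$. Since $P$ is a polynomial, $E$ is $(p,k)$-coverable for every $k$. By Theorem 2, $\min_r\{r+k\tau_r(E)\}\le p$ for every $k$. Hence $\tau_r(E)=0$ for some $r\le p$, and Lemma 3(c) gives $\dim\operatorname{aff}E\le p$. ∎

## 6. Proof of Lemmas 1–4

**Proof of Lemma 1.** The set where $\Psi'$ has rank exactly $r$ is locally closed, hence $\sigma$-compact. Near one of its points, after permuting coordinates, the first $r$ components of $\Psi$ and the last $q$ variables form a $C^k$ chart $(x,y)$. In this chart $\Psi=(x,g(x,y))$, and its rank is $r+\operatorname{rank}g_y$. So $g_y=0$ wherever the rank is $r$. Cover each compact set of such points by finitely many small closed cubes in charts of this kind, translate, and cut off $g$ away from each cube. ∎

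**Proof of Lemma 2.** If $q=0$, the single map $x\mapsto(x,g(x))$ suffices. Let $q\ge1$, and set $t_j:=2^{-j}$ and $\rho_j:=t_j^\theta$. An *address* $\mathbf Q=(Q_j)_{j\ge0}$ is a nested sequence of closed dyadic cubes of $[0,1]^q$, where $Q_j$ has side $t_j$. Let $y_j$ be the center of $Q_j$, and let $X_j$ be the projection of $Z\cap(\mathbf R^r\times Q_j)$ on $\mathbf R^r$.

Let $\chi_j$ be the indicator of the $\rho_j$-neighborhood of $X_j$, convolved with a standard mollifier of radius $\rho_j/10$. If $r=0$, no mollification is needed. Then $0\le\chi_j\le1$ and $|D^i\chi_j|\le C\rho_j^{-i}$ for $i=1,2$. Moreover, $\chi_j=1$ within distance $0.9\rho_j$ of $X_j$, and $\chi_j=0$ beyond distance $1.1\rho_j$. Since $X_{j+1}\subset X_j$ and $1.1\rho_{j+1}<0.9\rho_j$, we have $\chi_{j+1}\le\chi_j$. Define

$$
\Delta_j:=g(\cdot,y_{j+1})-g(\cdot,y_j),\qquad h_{\mathbf Q}:=g(\cdot,y_0)+\sum_{j\ge0}\chi_j\Delta_j .\tag{7}
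$$

If $x\in\operatorname{supp}\chi_j$, every point of $\{x\}\times Q_j$ is within $C\rho_j$ of $Z$, so $|g_y|\le C\rho_j$ there. Thus $|\Delta_j|\le C\rho_jt_j$ on $\operatorname{supp}\chi_j$. Also $|D\Delta_j|\le Ct_j$ everywhere. It follows that

$$
|\chi_j\Delta_j|\le Ct_j^{1+\theta},\qquad|D(\chi_j\Delta_j)|\le Ct_j,\qquad|D^2(\chi_j\Delta_j)-\chi_jD^2\Delta_j|\le Ct_j^{1-\theta}.\tag{8}
$$

These three bounds are summable. To handle the remaining terms, let $\omega$ be the modulus of continuity of $g_{xx}$. At each $x$ the sequence $\chi_j(x)$ is nonincreasing in $[0,1]$, so Abel summation gives
$$
\Big|\sum_{j=J}^{J'}\chi_jD^2\Delta_j\Big|\le\max_{J\le i\le J'}|g_{xx}(\cdot,y_{i+1})-g_{xx}(\cdot,y_J)|\le\omega(\sqrt q\,t_J).
$$
Hence the series (7) converges in $C^2$, uniformly in $\mathbf Q$.

The sum over $j<J$ depends only on $Q_J$. So $h_{\mathbf Q}\in C^2$ depends continuously on $\mathbf Q$ in the compact space of addresses. The maps $x\mapsto(x,h_{\mathbf Q}(x))$ on $[0,1]^r$ therefore form an $r$-family. By (8), it is covered by $2^{qJ}$ balls of radius $C2^{-(1+\theta)J}$ in the supremum norm. Its dimension is thus at most $q/(1+\theta)$.

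Finally, let $(x,y)\in Z$ and choose an address with $y\in Q_j$ for all $j$. Then $\chi_j(x)=1$ for all $j$, and (7) telescopes to $h_{\mathbf Q}(x)=g(x,y)$. ∎

**Proof of Lemma 3.** All subspaces in this proof have dimension $r$. Put $\mathcal N(\epsilon):=\min_V\mathcal N_V(E,\epsilon)$. The linear maps $L$ in the definition of a self-reproducing set satisfy $|\pi_VLv|\ge\Lambda^{-1}\rho\,|\pi_{L^{-1}V}v|$. Hence

$$
\mathcal N_V(E\cap B(e,\rho),\epsilon\rho/\Lambda)\ge\mathcal N(\epsilon).\tag{9}
$$

Let $\sigma\ge0$, and suppose that

$$
\text{for each }V\text{ there is }\delta\in(0,1/(2\Lambda)]\text{ with }\ \mathcal N_V(E,3\Lambda\delta)>\delta^{-\sigma}.\tag{10}
$$

We claim that there are $\sigma'>\sigma$ and $c>0$ with $\mathcal N(\epsilon)\ge c\,\epsilon^{-\sigma'}$ for $0<\epsilon\le1$.

A finite set witnessing (10) for $V$ also does so for nearby subspaces. By compactness of the Grassmannian, finitely many such sets and finitely many values $\delta_i$ suffice. We may then replace $\sigma$ in (10) by some $\sigma'>\sigma$. Let $\delta_*:=\min_i\delta_i$.

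Given $V$, take its value $\delta_i$ and its finite set. The balls of radius $\Lambda\delta_i$ around these points have projections more than $\Lambda\delta_i$ apart. Applying (9) in each ball, we obtain
$$
\mathcal N_V(E,\epsilon)\ge\delta_i^{-\sigma'}\mathcal N(\epsilon/\delta_i)\qquad(0<\epsilon\le\delta_*).
$$
So $f(\epsilon):=\epsilon^{\sigma'}\mathcal N(\epsilon)$ satisfies $f(\epsilon)\ge\min_if(\epsilon/\delta_i)$ for $\epsilon\le\delta_*$, where $2\epsilon\le\epsilon/\delta_i\le1$. Also $f\ge\delta_*^{\sigma'}$ on $[\delta_*,1]$. By induction, $f\ge\delta_*^{\sigma'}$ on $(0,1]$, which proves the claim.

Condition (10) holds whenever $\overline{\dim}\,\pi_VE>\sigma$ for all $V$. If the infimum were not attained, we could take $\sigma=\tau_r(E)$, and the claim would give $\tau_r(E)\ge\sigma'>\tau_r(E)$. This proves (a).

For $0\le\sigma<\tau_r(E)$, the claim and (9) give (b), after decreasing $c$. For $\sigma<0$, (b) is trivial.

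If $r<\dim\operatorname{aff}E$, every $\pi_VE$ has at least two points, so (10) holds with $\sigma=0$. The claim then gives (c). ∎

**Proof of Lemma 4.** Put $G(x,y):=g(x,y)-Ax$. Since $(x,g)=(x,Ax)+(0,G)$, the distance between two projected points is at most the distance between the corresponding values of $G$. The relevant values of $x$ lie in a box $R\subset D_1$ with sides at most $2\rho$.

If $\rho\ge t$, the oscillation of $G$ on $R\times Q$ is at most $3\sqrt p\,\eta\rho$, and one set suffices.

Suppose that $\rho<t$. Let $P$ be the Taylor polynomial of $G$ of degree $k$ at a point of $R\times Q$. On that box, $|G-P|\le Ct^k$ and $|DG-DP|\le Ct^{k-1}$. Hence
$$
Z\cap(R\times Q)\subset\Sigma:=\{z\in R\times Q\mid|P_y(z)|^2\le C^2t^{2k-2}\},
$$
where $|P_y|$ is the Euclidean norm of the matrix.

We use the following fact [14, Chapter 4]. A subset of $[0,1]^p$ defined by one polynomial inequality of degree at most $2k$ has at most $M_0=M_0(p,k)$ connected components. Moreover, two points of one component can be joined inside the set by a piecewise $C^1$ path of length at most $M_0$.

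Apply this after parametrizing $R\times Q$ by the unit cube, one coordinate at a time. Then $\Sigma$ is a union of at most $M_0$ sets. In each of them, any two points are joined by a path in $\Sigma$ whose $x$-part has length at most $2M_0\rho$ and whose $y$-part has length at most $M_0t$. Along such a path, $P$ changes by at most
$$
2M_0\rho(\eta+Ct^{k-1})+M_0Ct^k\le2M_0\eta\rho+3M_0Ct^k .
$$
Since $|G-P|\le Ct^k$, the lemma follows with $M:=\max\{3\sqrt p,2M_0\}$ and a larger $C$. ∎
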